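# What Alignment via Optimal Transport Learns: The Limiting Reward and a Sharp Batch Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment via Optimal Transport (AOT) trains a language model by sorting the rewards of $b$ chosen and $b$ rejected samples and comparing them rank by rank. It aims to align whole distributions, but existing theory neither identifies the reward it learns nor covers the responses it generates. We answer both questions for unpaired AOT with the logistic loss, at the population level. For every $b$ the objective has a unique minimizer up to a constant, and this minimizer ranks responses correctly. Divided by $b$, it converges to an explicit functional of the ROC curve of the data, so the batch size acts as an inverse temperature. We then find the batch size at which alignment becomes distributional. Let $\tau$ be the total variation distance between chosen and rejected samples. Once $b$ is of order $1/(\tau\log(1/\tau))$, the policy improves all percentiles of response quality at once, by a margin within a constant of the best possible at its KL divergence. For asymptotically smaller batches, and for DPO, this fails even on Bradley–Terry data with bounded rewards.

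## 1. Introduction

Direct alignment methods such as DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and KTO (Ethayarajh et al., 2024) treat the log-likelihood ratio between a policy and a reference model as a reward, and fit it to preference labels. Melnyk et al. (2024) proposed AOT as a distributional alternative. It asks that the rewards of chosen samples dominate those of rejected samples in the first stochastic order, and penalizes violations with a one-dimensional transport cost. The unpaired variant with the logistic loss gave their best AlpacaEval scores, and the scores rose with the batch size.

Their theory bounds the excess transport cost by $O(n^{-1/2})$ on $n$ samples. A small transport cost, however, does not single out a policy. The reference policy has zero cost for the squared hinge without margin. For the logistic loss, any bounded reward whose chosen quantiles strictly exceed its rejected quantiles can be scaled up until the cost is arbitrarily small. Moreover, the dominance concerns the model's own scores on the data. A user needs the *generated responses* to dominate those of the reference model in *true quality*.

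We show that the minibatch loss used in training does select a reward, and we determine that reward and its effect on generation.

1. At every batch size, the nonconvex AOT problem is equivalent to a convex problem on $(0,1)$. Its solution $r_b$ is strictly increasing in the chosen-to-rejected likelihood ratio (Theorem 1).
2. Let $F$ and $G$ be the distribution functions of the likelihood-ratio rank of chosen and rejected samples. Then $r_b/b\to g$ uniformly (Theorem 2), where
$$
dg=\frac{G-F}{\sqrt{F(1-F)}+\sqrt{G(1-G)}}\left(\frac{dF}{\sqrt{F(1-F)}}+\frac{dG}{\sqrt{G(1-G)}}\right).\tag{1}
$$
3. Above the threshold $b\asymp1/(\tau\log(1/\tau))$, the policy converts KL divergence into a uniform improvement of all percentiles at the optimal order, for every temperature. In the worst case the threshold cannot be lowered, and DPO has no such guarantee (Theorem 3).

Minibatch transport was studied by Fatras et al. (2020), who computed the one-dimensional expected plan for discrete measures. Boïté et al. (2026) and Jeon (2026) give convergence rates for expected plans with fixed marginals. Bernton et al. (2019) show that minibatch estimators converge to full-batch estimators in parametric models. In our problem there is no full-batch minimizer, and the limit (1) is set by matches of exponentially small probability.

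On the alignment side, tilting the reference by the reward percentile gives the best tradeoff between win rate and KL divergence (Azar et al., 2024; Gui et al., 2024; Balashankar et al., 2025). Chittepu et al. (2026) impose dominance constraints on a cost distribution during reinforcement learning. These approaches use paired comparisons or a separate scoring model. We show that a percentile-based reward emerges from unpaired binary labels through sorting alone.

## 2. Distributional Improvement of a Policy

**Data and ranks.** Let $\mu_+$ and $\mu_-$ be the laws of chosen and rejected prompt/response pairs $(x,y)$, and let $\mu=(\mu_++\mu_-)/2$.

**Assumption 1 (Data).** The density $d\mu_+/d\mu$ has a continuous distribution under $\mu$, and $d\mu_\pm/d\mu\ge1/\Lambda$ for a constant $\Lambda$.

The first condition is the usual idealization of a language model without ties (Gui et al., 2024; Balashankar et al., 2025). The second says that labels carry some noise.

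The *rank* $T(x,y)$ is the distribution function of $d\mu_+/d\mu$ under $\mu$, evaluated at $(d\mu_+/d\mu)(x,y)$. It is uniform on $(0,1)$ under $\mu$. Under $\mu_+$ it has a strictly increasing, right-continuous density $p$, and under $\mu_-$ it has density $q=2-p$. Put
$$
F(t)=\int_0^tp,\qquad G(t)=\int_0^tq,\qquad \Delta=G-F,\qquad \vartheta(t)=t(1-t).
$$
Thus $(1-G,1-F)$ is the optimal ROC curve. The function $\Delta$ is concave and $2$-Lipschitz, vanishes at $0$ and $1$, and has maximum $\tau=\mathrm{TV}(\mu_+,\mu_-)\in(0,1)$. Hence
$$
F(t)=t-\tfrac12\Delta(t),\qquad G(t)=t+\tfrac12\Delta(t),\qquad \tau\min(t,1-t)\le\Delta(t)\le4\vartheta(t).\tag{2}
$$

The next assumption is needed only for statements about policies.

**Assumption 2 (Prompts).** Under $\mu$, the response to a prompt $x$ has law $\pi_{\rm ref}(\cdot|x)$. For every $x$, the rank of this response has a density bounded by $\Lambda$.

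The density bound is automatic if all prompts have the same rank distribution, or if each prompt has probability at least $1/\Lambda$.

For example, draw two responses from $\pi_{\rm ref}$, label them by a preference model, and forget the pairing. Then $d\mu_+/d\mu$ is twice the probability of beating a reference response. Under a Bradley–Terry model with bounded reward $r^*$, the noise condition holds, and $T(x,\cdot)$ orders responses exactly as $r^*(x,\cdot)$ does.

**Measuring dominance of the outputs.** The *percentile* of a response $y$ to $x$ is $\pi_{\rm ref}\big(T(x,\cdot)\le T(x,y)\mid x\big)$. Let $H_{\pi,x}$ be its distribution function under a policy $\pi$. For the reference policy, $H(s)=s$.

**Definition 1 (Distributional gain).** The gain of $\pi$ at the prompt $x$ is
$$
\Gamma_x(\pi)=\inf_{0<s<1}\frac{s-H_{\pi,x}(s)}{s(1-s)}.
$$

The outputs of $\pi$ dominate those of $\pi_{\rm ref}$ in the first order exactly when $\Gamma_x(\pi)\ge0$. A positive gain is a margin at every percentile. In particular, the probability of falling among the worst fraction $s$ of reference responses is at most $s\,(1-\Gamma_x(\pi)(1-s))$, however small $s$ is.

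Write $\mathrm{KL}_x(\pi)=\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))$. Letting $s\to0$, and applying Pinsker's inequality at $s=1/2$, shows that every policy satisfies
$$
\Gamma_x(\pi)\le\min\Big\{1,\sqrt{8\,\mathrm{KL}_x(\pi)}\Big\}.\tag{3}
$$

## 3. The Reward Learned by AOT

Let $\sigma(a)=1/(1+e^{-a})$ and $h=-\log\sigma$. Draw independent batches of $b$ samples from $\mu_+$ and from $\mu_-$. For a measurable reward $r$, let $r^{(1)}_\pm\le\dots\le r^{(b)}_\pm$ be its sorted values on the two batches, and set
$$
L_b(r)=\mathbb E\,\frac1b\sum_{i=1}^bh\big(r_+^{(i)}-r_-^{(i)}\big).
$$
For $r=\beta\log(\pi/\pi_{\rm ref})$, this is the expected loss in Algorithm 1 of Melnyk et al. (2024) with hard sorting.

**A convex reformulation.** Sort the batches by $T$ instead, and pick a position uniformly at random. Let $U$ and $V$ be the ranks of the chosen and rejected samples in that position. Their joint density is
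$$
w(u,v)=p(u)q(v)\,k(F(u),G(v)),\qquad k(s,t)=b\sum_{i=0}^{b-1}B_i(s)B_i(t),\tag{4}
$$
where $B_i(s)=\binom{b-1}{i}s^i(1-s)^{b-1-i}$. Here $k$ is the Bernstein–Durrmeyer kernel (Derriennic, 1981). For $f:(0,1)\to\mathbb R$ define the convex functional
$$
\mathcal E_b(f)=\mathbb E\,h\big(f(U)-f(V)\big).
$$

**Theorem 1 (The minimizer at every batch size).** Let Assumption 1 hold and let $b\ge1$. Up to null sets and additive constants, $\mathcal E_b$ has a unique minimizer $r_b$, and $r_b\circ T$ is the unique minimizer of $L_b$. The function $r_b$ is bounded and strictly increasing. Its right-continuous version satisfies
$$
r_b(t)-r_b(s)\ge\frac12\left(\log\frac{p(t)}{q(t)}-\log\frac{p(s)}{q(s)}\right),\qquad s<t.\tag{5}
$$

We normalize by $r_b(1/2)=0$. For $b=1$ the minimizer is $\log(p/q)$ up to a constant, as is known in bipartite ranking (see Uematsu and Lee, 2017). The rearrangement step in our proof is the Neyman–Pearson argument of that literature (see Clémençon et al., 2021).

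**The AOT policy.** The policy associated with this reward is
$$
\pi_{b,\beta}(y|x)=\frac1{Z(x)}\,\pi_{\rm ref}(y|x)\,e^{r_b(T(x,y))/\beta}.
$$

**Remark 1 (Normalization).** If the implicit reward includes a free offset for each prompt, as the DPO reward does, then $\pi_{b,\beta}$ is the unique optimal policy. Without the offset there are two cases, verified in Appendix B. If $Z$ is constant, for instance when all prompts have the same rank distribution, $\pi_{b,\beta}$ is again the unique optimal policy. Otherwise no policy attains the infimum.

**The large-batch limit.** As $b$ grows, the minimizer diverges along a direction that can be computed exactly.

**Theorem 2 (Limiting reward).** Let Assumption 1 hold, and define $g$ by (1) and $g(1/2)=0$. Then
$$
\sup_{0<t<1}\left|\frac{r_b(t)}b-g(t)\right|\longrightarrow0\qquad(b\to\infty).
$$

The slope $g'$ is comparable to $\Delta/\vartheta$, with constants depending only on $\Lambda$. By (2) it is bounded above and is at least a constant times $\tau$. So the limit is Lipschitz where the likelihood ratio jumps, and it keeps increasing where the likelihood ratio is nearly flat. Uniform convergence and strict monotonicity of $g$ give the following.

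**Corollary 1 (Batch size is an inverse temperature).** Under Assumptions 1 and 2, let $b\to\infty$. If $b/\beta\to\lambda<\infty$, then $\pi_{b,\beta}$ converges in total variation, at every prompt, to the policy proportional to $\pi_{\rm ref}\,e^{\lambda g(T)}$. If $\beta$ is fixed, the percentile of its output tends to $1$ in probability.

**Example: randomly flipped preferences.** Suppose the true reward has no ties, and the better of two reference responses is chosen with probability $(1+\eta)/2$, where $0<\eta<1$. Then $T$ is the true reward percentile at every prompt, and $p(t)=1+\eta(2t-1)$. We have $\Delta=2\eta\vartheta$, $\vartheta(F)=\vartheta\cdot(p-\eta^2\vartheta)$ and $\vartheta(G)=\vartheta\cdot(q-\eta^2\vartheta)$. Substituting in (1),
$$
g'(t)=2\eta\left(1+\frac{\eta^2\,t(1-t)}{\sqrt{(1-\eta^2t^2)(1-\eta^2(1-t)^2)}}\right)\in\Big[2\eta,\ 2\eta\Big(1+\frac{\eta^2}3\Big)\Big].
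$$
The upper bound holds because the product under the root is at least $\vartheta(2+\vartheta)$. With a quarter of the labels flipped, the slope is constant to within a factor $13/12$. A constant slope gives exactly the policy with the optimal win rate at its KL divergence (Gui et al., 2024).

## 4. Batch Size Analysis

By Theorem 1, the outputs of $\pi_{b,\beta}$ always dominate those of the reference. DPO has this qualitative property too under a Bradley–Terry model, where its population solution is proportional to $\pi_{\rm ref}e^{r^*/\beta}$ (Rafailov et al., 2023). The two methods differ in the gain they obtain for a given KL divergence.

**Theorem 3 (Sharp threshold for distributional alignment).**

1. Let Assumptions 1 and 2 hold and let $\kappa>0$. There are positive constants $b_0,c,c'$, depending only on $\Lambda$ and $\kappa$, such that if
$$
b\ge\max\left\{b_0,\ \frac{\kappa}{\tau\log(1/\tau)}\right\},
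$$
then for every $\beta>0$ and every prompt $x$,
$$
\Gamma_x(\pi_{b,\beta})\ \ge\ c\min\Big\{1,\frac{b\tau}\beta\Big\}\ \ge\ c'\min\Big\{1,\sqrt{\mathrm{KL}_x(\pi_{b,\beta})}\Big\}.
$$

2. There is a family of single-prompt Bradley–Terry problems, with rewards in $[0,2]$, $\Lambda=5$ and $\tau\to0$, with the following property. Let $b$ and $\beta$ vary along the family so that $b\,\tau\log(1/\tau)\to0$ and $\mathrm{KL}_x(\pi_{b,\beta})$ stays bounded. Then $\Gamma_x(\pi_{b,\beta})\to0$. For any fixed $K>0$ and all small $\tau$, one can choose $\beta$ so that $\mathrm{KL}_x(\pi_{b,\beta})=K$. Both conclusions also hold for the DPO policy.

Part 1 matches the upper bound (3), which holds for all policies. Its constants do not depend on the shape or smoothness of the reward distribution, or on how weak the preference signal is.

In part 2, a small batch spends its KL budget on a rare group of high-reward responses and leaves all other percentiles almost unchanged. A related effect of rare outcomes under KL regularization appears in Kwa et al. (2024). A batch above the threshold prevents this, because it creates reward differences of order $b\tau$ across the whole range of ranks.

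**Remark 2.** The comparison concerns percentiles. Under a Bradley–Terry model, DPO maximizes the *mean* reward at its KL divergence. Theorem 3 shows that optimality for the mean can coexist with vanishing distributional gain, and that sorting sufficiently large batches restores the gain.

## 5. Conclusion

Minibatch AOT learns a well-defined reward that ranks responses correctly and is asymptotic to $b$ times the functional (1). Its outputs achieve first-order dominance with the optimal order of margin, uniformly over the data, once the batch size reaches order $1/(\tau\log(1/\tau))$. This gives a precise form to the distinction between distributional and pointwise alignment that motivated the method. It also suggests comparing large batch sizes at a fixed ratio $b/\beta$, since increasing $b$ alone weakens the effective regularization.

## Appendix A. Limitations

The results concern exact population minimizers over all measurable rewards, with independent batches, hard sorting and the logistic loss. They do not cover paired AOT, restricted model classes or training time. When $b\tau^2$ is large, the matches that determine the minimizer are rare, so stochastic training may approach it slowly.

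## Appendix B. Proof of Theorem 1

**Reduction to monotone functions.** Since $h$ is convex, the sorted matching has the least cost among all matchings of two batches. Matching by $T$ is one of these, so
$$
L_b(f\circ T)\le\mathcal E_b(f)\quad\text{for every measurable }f.\tag{6}
$$

Conversely, let $r$ be any reward. On an atomless probability space, every real random variable is almost surely its quantile function applied to a uniform variable (Ryff, 1970). So $r=f(T')$, with $f$ nondecreasing and $T'$ uniform under $\mu$. Let $\tilde F,\tilde G$ be the distribution functions of $T'$ under $\mu_+,\mu_-$.

Among sets of $\mu$-measure $t$, the set $\{T\le t\}$ has the least $\mu_+$-measure, uniquely up to null sets. Hence $\tilde F\ge F$ and $\tilde G\le G$. Put $U'=\tilde F^{-1}(F(U))\le U$ and $V'=\tilde G^{-1}(G(V))\ge V$. This pair has the law of the matched pair obtained by sorting on $T'$. As $h$ is decreasing,
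$$
L_b(r)=\mathbb E\,h\big(f(U')-f(V')\big)\ge\mathcal E_b(f).\tag{7}
$$
By (6) and (7), three infima coincide: that of $L_b$, that of $\mathcal E_b$, and that of $\mathcal E_b$ over nondecreasing functions.

**Existence.** Let $f$ be nondecreasing with $f(1/2)=0$. Since $h(a)\ge(-a)_+$, we have $\mathcal E_b(f)\ge f(t)\,\mathbb P(U<1/2,V>t)$ for $t>1/2$, and similarly for $t<1/2$. These probabilities are positive because $w>0$. A minimizing sequence is therefore locally bounded. Helly's selection theorem and Fatou's lemma give a nondecreasing minimizer $r_b$. Strict convexity of $h$ and positivity of $w$ give uniqueness for $\mathcal E_b$.

**Strict monotonicity.** The loss $h$ is Lipschitz with $h'(a)=-\sigma(-a)$, so we may differentiate $\mathcal E_b$ in any bounded direction. For almost every $t$ this gives
$$
\frac{p(t)}{q(t)}=\frac{\mathbb E[\sigma(r_b(t)-r_b(U))\mid V=t]}{\mathbb E[\sigma(r_b(V)-r_b(t))\mid U=t]}.
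$$
By Lemma 1(a) below, both conditional laws increase stochastically in $t$. Let $s<t$ and $j=r_b(t)-r_b(s)\ge0$. Using $\sigma(a+j)\le e^j\sigma(a)$, the numerator at $t$ is at most $e^j$ times its value at $s$. Likewise the denominator at $t$ is at least $e^{-j}$ times its value at $s$. This proves (5) almost everywhere, and right continuity extends it to all $s<t$.

**Uniqueness for $L_b$.** If $r$ minimizes $L_b$, then equality holds in (7) and $f$ minimizes $\mathcal E_b$. So $f$ is strictly increasing, and equality forces $U'=U$ almost surely. Thus $\tilde F=F$, which gives $T'=T$ almost surely. Boundedness of $r_b$ follows from Proposition 1 below. ∎

**Verification of Remark 1.** Subtract a constant from $r_b$ so that $Z\le1$. Let $E_\varepsilon$ be the set of pairs with percentile above $1-\varepsilon$. The policy
$$
\pi_{\rm ref}\cdot\Big(e^{r_b(T)/\beta}+\frac{1-Z(x)}\varepsilon\mathbf 1_{E_\varepsilon}\Big)
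$$
has implicit reward within $O(\varepsilon\log(1/\varepsilon))$ of $r_b\circ T$ in $L^1(\mu)$. Since $L_b$ is $2$-Lipschitz in $L^1(\mu)$, its infimum over policies equals its minimum over all rewards. By Theorem 1, a policy attains this value exactly when its implicit reward is $r_b\circ T$ plus a constant. That is possible exactly when $Z$ is almost surely constant. ∎

## Appendix C. The Matched Pair

From now on $r=r_b$ and $d=r(U)-r(V)$. Unless stated otherwise, positive constants $c,C$ and the constants in $\asymp$ depend only on $\Lambda$.

For $s,t\in(0,1)$ define
$$
\rho=\sqrt{st}+\sqrt{(1-s)(1-t)},\qquad m=\frac{\sqrt{st}}\rho,\qquad \chi=\frac{t-s}{\sqrt{\vartheta(s)}+\sqrt{\vartheta(t)}}.
$$
The number $\operatorname{logit}m$ is the average of $\operatorname{logit}s$ and $\operatorname{logit}t$. If $s=\sin^2\alpha$ and $t=\sin^2\alpha'$, then $\rho=\cos(\alpha'-\alpha)$ and $\chi=\tan(\alpha'-\alpha)$. It follows that
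$$
\frac{m-s}{\sqrt{\vartheta(s)}}=\frac{t-m}{\sqrt{\vartheta(t)}}=\chi,\qquad \rho^{-2}=1+\chi^2,\qquad\rho^2\le1-(t-s)^2.\tag{8}
$$

Let $X\sim\mathrm{Bin}(b,s)$ and $Y\sim\mathrm{Bin}(b,t)$ be independent. Counting the positions $i$ with $Y<i\le X$ gives
$$
\Phi(s,t):=\mathbb P\big(F(U)\le s,\ G(V)>t\big)=\frac1b\,\mathbb E(X-Y)_+.\tag{9}
$$

**Lemma 1 (Kernel estimates).** The following hold with absolute constants.

(a) The kernel $k$, and hence $w$, is totally positive of order two (Karlin, 1968):
$$k(s,t)\,k(s',t')\ge k(s,t')\,k(s',t)\qquad\text{for }s\le s',\ t\le t'.$$

(b) We have $k(s,t)\asymp b\,\rho^{2(b-1)}(1+b\vartheta(m))^{-1/2}$ and
$$
\partial_s\log k=\frac{(b-1)\chi}{\sqrt{\vartheta(s)}}+O\Big(\frac{\sqrt{b\vartheta(m)}}{\vartheta(s)}\Big),\qquad
\partial_t\log k=-\frac{(b-1)\chi}{\sqrt{\vartheta(t)}}+O\Big(\frac{\sqrt{b\vartheta(m)}}{\vartheta(t)}\Big).
$$

(c) For $s<t$ and $\omega=(\operatorname{logit}t-\operatorname{logit}s)/2$,
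$$
\Phi(s,t)\le\frac{k(s,t)}{b^2}\min\big\{\omega^{-2},\ C(1+b\vartheta(m))\big\},\qquad \Phi(s,t)\le b^{-1/2}e^{-b(t-s)^2}.
$$

*Proof.* Put $n=b-1$. Up to a function of $s$ and a function of $t$, $\log k$ equals $\log\sum_i\binom ni^2e^{i\xi}$ with $\xi=\operatorname{logit}s+\operatorname{logit}t$. This is convex in $\xi$, which gives (a).

For (b), note that $B_i(s)B_i(t)=\rho^{2n}B_i(m)^2$. The standard binomial estimates
$$\max_iB_i(m)\asymp\sum_iB_i(m)^2\asymp(1+n\vartheta(m))^{-1/2}$$
give the size of $k$. Next, $\vartheta(s)\,\partial_s\log k$ is the average of $i-ns$ with weights proportional to $B_i(m)^2$. The normalized weights are at most $CB_i(m)$, so the average of $|i-nm|$ is at most $C\sqrt{n\vartheta(m)}$. Now use (8). The derivative in $t$ follows by symmetry.

For (c), let $D$ be the difference of two independent $\mathrm{Bin}(b,m)$ variables. A change of measure gives $\mathbb P(X-Y=j)=\rho^{2b}e^{-\omega j}\,\mathbb P(D=j)$. Convolution does not increase the largest atom, so Cauchy–Schwarz gives $\mathbb P(D=j)\le\sum_iB_i(m)^2$. Together with $\sum_{j\ge1}je^{-\omega j}\le\omega^{-2}$, this proves the first bound. Dropping the factor $e^{-\omega j}$ gives
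$$\Phi\le\rho^{2b}\,\mathbb ED_+/b\le\rho^{2b}\sqrt{\vartheta(m)/b}.$$
The other two bounds follow from (b) and (8). ∎

For $z\in(0,1)$ define
$$
S(z)=\mathbb P(U<z<V)=\Phi(F(z),G(z)),\qquad R(z)=\mathbb E\big[e^{-d};\,V<z<U\big].
$$

**Lemma 2 (Balance across a cut).** For every $z\in(0,1)$,
$$
\mathbb E[\sigma(-d);\,V<z<U]=\mathbb E[\sigma(-d);\,U<z<V],\tag{10}
$$
$$
\tfrac12S(z)\le R(z)\le2S(z),\tag{11}
$$
$$
\mathbb E\big[\tanh(|d|/2);\ z\text{ lies between }U\text{ and }V\big]=\Delta(z).\tag{12}
$$

*Proof.* Differentiating $\mathcal E_b$ in the direction $\mathbf 1_{(z,1)}$ gives (10). On the left of (10) we have $d\ge0$, so $e^{-d}/2\le\sigma(-d)\le e^{-d}$. On the right, $1/2\le\sigma(-d)\le1$. This gives (11). For (12), substitute $\sigma(-d)=(1-\tanh(d/2))/2$ in (10) and use $\mathbb P(V<z<U)-S(z)=\Delta(z)$. ∎

## Appendix D. Bounding the Increments of the Reward

**Proposition 1.** For all $b\ge1$ and all $s,t\in(0,1)$,
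$$
|r(t)-r(s)|\le C\big(1+b|t-s|\big),\tag{13}
$$
$$
|r(t)|\le C\Big(b\tau\log\frac1{\vartheta(t)}+\min\Big\{1,\frac\tau{\vartheta(t)}\Big\}\Big).\tag{14}
$$

*Proof.* Reflecting $t\mapsto1-t$, exchanging $p$ and $q$, and negating $r$ gives a problem of the same form. So the two ends of the interval are symmetric. Put $c_0=1/(4\Lambda)$ and $z_*=1-c_0/(16b)$.

**Step 1: the ends.** Let $z\ge z_*$. Then $F(z)^b\ge1/2$ and $G(z)^{b-1}\ge3/4$, so (9) gives
$$
S(z)\ge\frac{F(z)^b\,(1-G(z)^b)}b\ge c_0(1-z).
$$
Since $w\le4b$, we have $\mathbb P(V>z_*,U>z)\le c_0(1-z)/4$. Let $j=r(z)-r(z_*)$ and $E=\{V<z_*,\,U>z\}$. By (11),
$$e^{-j}\,\mathbb P(E)\ge c_0(1-z)/4.$$
As $\mathbb P(E)\le2(1-z)$, this forces $j\le C$. It also gives $\mathbb P(E)\ge c(1-z)$, so (12) yields $\tanh(j/2)\le C\tau/(1-z)$. Hence
$$
r(z)-r(z_*)\le C\min\{1,\tau/\vartheta(z)\}.\tag{15}
$$

**Step 2: a window on which the kernel is flat.** Let $z\in[1-z_*,z_*]$. Abbreviate $\vartheta=\vartheta(z)$ and $\Delta=\Delta(z)$, and note that $b\vartheta\ge c$. Define
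$$
\ell=\ell(z)=\frac{\vartheta}{4\,(1+\sqrt{b\vartheta}+b\Delta)},\qquad I_-=[z-\ell,z],\qquad I_+=[z,z+\ell].
$$
Put $I=I_-\cup I_+$ and $w_0=w(z,z)$. We claim that
$$
w\asymp w_0\ \text{ on }I^2,\qquad S(z)\ge cw_0\ell^2,\qquad S(z')\le Cw_0\ell^2\ \text{ for }z'\in I.\tag{16}
$$
For $s\in F(I)$ and $t\in G(I)$, we have $\vartheta(s),\vartheta(t),\vartheta(m)\asymp\vartheta$ and $|t-s|\le\Delta+4\ell$. Also $b\ell\le\sqrt{b\vartheta}/4$. By Lemma 1(b), both derivatives of $\log k$ are at most $C/\ell$ in absolute value. This proves the first claim. Integrating over $I_-\times I_+$ proves the second.

For the third claim, use Lemma 1(c).

- If $b\Delta>\sqrt{b\vartheta}$, then $\Delta(z')\ge\Delta-2\ell\ge\Delta/2$. So $\omega\ge c\Delta/\vartheta$ and $(b\omega)^{-1}\le C\ell$.
- If $b\Delta\le\sqrt{b\vartheta}$, then $(1+b\vartheta)/b^2\asymp\vartheta/b\asymp\ell^2$.

**Step 3: nearby pairs carry a fixed share of $R(z)$.** The kernel $W(u,v)=w(u,v)e^{r(v)-r(u)}$ is totally positive of order two. For $v\le z$, $u\ge z+\ell$ and $u',v'\in I_+$,
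$$
W(u,v)\,W(u',v')\le W(u,v')\,W(u',v).
$$
Integrate in $u,u',v'$. Since $e^a+e^{-a}\ge2$, (16) gives $\iint_{I_+^2}W\ge cw_0\ell^2$. By (11) and (16),
$$\int_{z+\ell}^1\int_{I_+}W(u,v')\,dv'\,du\le R(z+\ell)\le Cw_0\ell^2.$$
This proves the first inequality below. The second follows in the same way, using $I_-$ and $R(z-\ell)$:
$$
\begin{aligned}
\int_{z+\ell}^1W(u,v)\,du&\le C\int_{I_+}W(u,v)\,du\qquad(v\le z),\\
\int_0^{z-\ell}W(u,v)\,dv&\le C\int_{I_-}W(u,v)\,dv\qquad(u\ge z).
\end{aligned}\tag{17}
$$
Applying both,
$$
cw_0\ell^2\le R(z)\le C\iint_{I_+\times I_-}W.
$$

**Step 4: the local increment.** By Step 3 and (16), the average of $e^{r(v)-r(u)}$ over $I_+\times I_-$ is at least a constant $c_1\in(0,1]$. Put $\theta=c_1/4$ and $j=r(z+\theta\ell)-r(z-\theta\ell)$. Pairs with $u<z+\theta\ell$ or $v>z-\theta\ell$ contribute at most $c_1/2$ to the average. On the remaining pairs the integrand is at most $e^{-j}$. Thus $j\le C$. We claim that in fact
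$$
j\le C\,\frac{b\Delta\,\ell}\vartheta.\tag{18}
$$
If $b\Delta>\sqrt{b\vartheta}$, then $b\Delta\ell/\vartheta\asymp1$ and (18) follows. Otherwise, at $(F(z),G(z))$ we have $\chi^2\le C/b$. By (8) and Lemma 1(b), $w_0\ge c\sqrt{b/\vartheta}\asymp1/\ell$. The remaining pairs then have probability at least $c\ell$, and (12) gives
$$\tanh(j/2)\le C\Delta/\ell\asymp b\Delta\ell/\vartheta.$$
Since $j\le C$, this proves (18).

**Step 5: summation.** Take steps $z_{i+1}=z_i+\theta\ell(z_i)$ from a starting point until a target in $[1-z_*,z_*]$ is passed. This takes finitely many steps. By (18) and $\Delta\le4\vartheta$, each step increases $r$ by at most $C\min\{1,b(z_{i+1}-z_i)\}$. Together with (15), this proves (13).

Now start at $1/2$ and use $\Delta\le\tau$. Each step increases $r$ by at most $Cb\tau\int_{z_i}^{z_{i+1}}dz/\vartheta(z)$, and also by at most $Cb\tau$. Use the second bound for the last step and the first for the others. Since $\int_{1/2}^tdz/\vartheta(z)\le\log(1/\vartheta(t))$ and $\log(1/\vartheta(t))\ge\log4$, (15) completes the proof of (14). ∎

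## Appendix E. Proof of Theorem 2

Fix a continuity point $z\in(0,1)$ of $p$. Constants in Steps 1–3 may depend on $z$ and on the data. With $\chi$ evaluated at $(F(z),G(z))$, put
$$
a_+=\frac{p(z)\,\chi}{\sqrt{\vartheta(F(z))}},\qquad a_-=\frac{q(z)\,\chi}{\sqrt{\vartheta(G(z))}}.
$$
Both are positive, and $a_++a_-=g'(z)$. Let $D_b(t)=r_b(t+1/b)-r_b(t)$, which is bounded by (13). We show that $D_b(t)\to a_++a_-$ as $b\to\infty$ and $t\to z$ jointly.

Let $D^*$ be the joint limit superior. Choose a sequence $b\to\infty$ and points $z_b\to z$ with $D_b(z_b)\to D^*$.

**Step 1: rescaling.** By (13) and Helly's theorem, along a subsequence $r_b(z_b+u/b)-r_b(z_b)$ converges at every $u\in\mathbb R$ to a nondecreasing function $\varphi(u)$. By the choice of $z_b$,
$$
\varphi(u+1)-\varphi(u)\le D^*=\varphi(1)-\varphi(0)\quad\text{for all }u.\tag{19}
$$
Lemma 1(b) and continuity of $p$ at $z$ give
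$$
\frac{w(z_b+u/b,\ z_b+v/b)}{w(z_b,z_b)}\longrightarrow e^{a_+u-a_-v}
$$
locally uniformly.

Fix $\zeta\in\mathbb R$. Apply (10) at $z'=z_b+\zeta/b$ and divide by $N_b=w(z_b,z_b)/b^2$. To pass to the limit we must control distant pairs on both sides.

On the right side, Lemma 1(c) shows that for fixed $A>0$,
$$
\limsup_b\ N_b^{-1}\,\mathbb P(U<z'-A/b,\ V>z')\le C_\zeta\, e^{-a_+A}.
$$
Likewise, the event $\{U<z',\ V>z'+A/b\}$ contributes at most $C_\zeta e^{-a_-A}$.

On the left side, the integrand is at most $W$, and $R(z')\le C_\zeta N_b$ by (11) and Lemma 1(c). Apply the first inequality of (17) at the points $z^0=z'$, $z^{i+1}=z^i+\ell(z^i)$. This gives
$$
\iint_{v<z',\ u>z^i}W\le\Big(\frac C{1+C}\Big)^iR(z').
$$
Near $z$ we have $\ell\le C/b$, because $\Delta(z)>0$. So $z^i-z'\le Ci/b$ for fixed $i$ and large $b$. The second inequality of (17) controls small $v$ in the same way.

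Both tails are therefore uniformly small. Write $K(u,v)=e^{a_+u-a_-v}\sigma(\varphi(v)-\varphi(u))$. Bounded convergence on compact sets now gives
$$
\iint_{v<\zeta<u}K(u,v)\,du\,dv=\iint_{v<\zeta<u}K(v,u)\,du\,dv<\infty\qquad\text{for every }\zeta.\tag{20}
$$

**Step 2: the limit is continuous.** Subtract (20) at two cuts $\zeta_1<\zeta_2$. By antisymmetry of $K(u,v)-K(v,u)$,
$$\int_{\zeta_1}^{\zeta_2}\int_{\mathbb R}\big(K(u,v)-K(v,u)\big)\,dv\,du=0,$$
and both terms are integrable. So for almost every $u$,
$$
e^{(a_++a_-)u}=\Psi(\varphi(u)),\qquad\text{where}\qquad\Psi(y)=\frac{\int e^{a_+v}\sigma(y-\varphi(v))\,dv}{\int e^{-a_-v}\sigma(\varphi(v)-y)\,dv}.
$$
The two integrals are finite for some $y$. Since $\sigma(a+j)\le e^{|j|}\sigma(a)$, they are finite and continuous for all $y$. Thus $\Psi$ is continuous and strictly increasing.

A jump of $\varphi$ would give two different arguments with the same value of $\Psi$. So $\varphi$ is continuous, and the equation holds at every $u$. Equivalently,
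$$
\int_{\mathbb R}\Big[e^{-a_-y}\,\sigma\big(\varphi(u+y)-\varphi(u)\big)-e^{a_+y}\,\sigma\big(\varphi(u)-\varphi(u+y)\big)\Big]dy=0\quad\text{for all }u.\tag{21}
$$

**Step 3: the limit is linear.** We compare $\varphi$ with its translates, as in the sliding method of Berestycki and Nirenberg (1991). Suppose that for some $\delta$ the function $\varphi(\cdot+\delta)-\varphi$ attains its maximum at $u_0$. Then for every $y$,
$$\varphi(u_0+\delta+y)-\varphi(u_0+\delta)\le\varphi(u_0+y)-\varphi(u_0).$$
The integrand of (21) is strictly increasing in the increment of $\varphi$, and (21) holds at both $u_0$ and $u_0+\delta$. So equality holds for all $y$, and $\varphi(\cdot+\delta)-\varphi$ is constant. The same conclusion holds if a minimum is attained.

By (19), it follows that $\varphi(u+1)-\varphi(u)\equiv D^*$. For any $\delta$, the function $\varphi(\cdot+\delta)-\varphi$ is then continuous and periodic. It attains its maximum and is therefore constant. Hence $\varphi(u)=D^*u$, and
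$$
\frac{K(u,v)}{K(v,u)}=e^{(a_++a_--D^*)(u-v)}.
$$
Now (20) forces $D^*=a_++a_-$. The same argument, with a minimum in (19), identifies the limit inferior.

**Step 4: integration.** The monotone function $p$ has at most countably many discontinuities, so $D_b\to g'$ almost everywhere. Extend $D_b$ by zero on $[1-1/b,1)$. By (13) and dominated convergence, $D_b\to g'$ in $L^1(0,1)$. Again by (13),
$$\int_{1/2}^tD_b=\frac{r_b(t)}b+O(1/b)$$
uniformly in $t$. This proves the theorem. ∎

## Appendix F. Proof of Theorem 3

### Part 1

Here constants depend only on $\Lambda$ and $\kappa$. The function $(\log a)/a$ decreases for $a\ge4$, so $\min\{1,\tau a\}\le\log a/\log(1/\tau)$ for all $a\ge4$. With the assumed lower bound on $b$, (14) becomes
$$
|r(t)|\le C_1\,b\tau\,\log\frac1{\vartheta(t)}.\tag{22}
$$
We also need a lower bound of the same order.

**Lemma 3.** If $b_0$ is large enough, then $r(t)-r(s)\ge c\,b\tau$ whenever $t-s\ge1/(2\Lambda)$.

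*Proof.* Put $\gamma=1/(8\Lambda)$ and $j=r(t)-r(s)$. Let $z_0$ be the midpoint of $[s,t]$.

**Case $\tau\le\gamma/2$.** For $|z-z_0|\le\gamma$, (2) gives $\Delta=\Delta(z)\ge\gamma\tau$. Let
$$J(z)=\mathbb E\big[|d|;\ z\text{ lies between }U\text{ and }V\big].$$
By (12), $J(z)\ge2\Delta$.

Suppose also that $b\Delta^2\ge4$, and put $P=\mathbb P(V<z<U)\ge\Delta$. By (11) and Lemma 1(c), $P/R(z)\ge\frac12\Delta\sqrt b\,e^{b\Delta^2}\ge e^{b\Delta^2}$. Jensen's inequality on the event $\{V<z<U\}$ then gives $J(z)\ge P\log(P/R(z))\ge b\Delta^3$. So in all cases
$$
J(z)\ge c\,\tau\,(1+b\tau^2).\tag{23}
$$

Distant pairs contribute little to $J(z)$. By (2), $|U-V|\le\tau+|F(U)-G(V)|$. The variables $F(U)$ and $G(V)$ are order statistics of the same index in two uniform samples. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\mathbb P(|U-V|>\gamma)\le Ce^{-cb}$. By (22), $\mathbb Ed^2\le C(b\tau)^2$. Cauchy–Schwarz yields
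$$\mathbb E\big[|d|;\,|U-V|>\gamma\big]\le Cb\tau e^{-cb}.$$
For $b\ge b_0$ this is at most half of the right side of (23).

The other pairs counted in $J(z)$ lie in $[s,t]$. Let $N(z,z')$ be the probability that both $z$ and $z'$ lie between $U$ and $V$. Writing $|d|$ as a Stieltjes integral,
$$
c\,\tau\,(1+b\tau^2)\le\int_{(s,t]}N(z,z')\,dr(z').\tag{24}
$$
For $z\le z'$, symmetry of $k$ gives
$$N(z,z')=\Phi(F(z),G(z'))+\Phi(G(z),F(z'))\le2\Phi(G(z),F(z')),$$
and $G(z)-F(z')\le\tau-|z-z'|$. Hoeffding's inequality in (9) therefore gives, for either order of $z$ and $z'$,
$$
N(z,z')\le2\int_0^\infty e^{-b(a+|z-z'|-\tau)_+^2}\,da.
$$
Hence $\int N(z,z')\,dz\le C(\tau^2+1/b)$. Integrating (24) over $|z-z_0|\le\gamma$ gives $c\tau(1+b\tau^2)\le Cj(1+b\tau^2)/b$, so $j\ge cb\tau$.

**Case $\tau>\gamma/2$.** Now $\Delta(z_0)\ge\gamma^2$. Put $\delta=\gamma^2/8$ and $k_0=k(F(z_0),G(z_0))$. For $u\in[z_0,z_0+\delta]$ and $v\in[z_0-\delta,z_0]$, we have $G(v)-F(u)\ge\gamma^2/2$, and both values stay away from $0$ and $1$. For $b\ge b_0$, Lemma 1(b) gives $\partial_s\log k\ge cb$ and $\partial_t\log k\le0$ at these points.

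Thus $w(u,v)\ge ce^{cb}k_0$ when in addition $u\ge z_0+\delta/2$, and so $R(z_0)\ge ce^{cb-j}k_0$. On the other hand, $R(z_0)\le2S(z_0)\le Ck_0$ by Lemma 1(c). Hence $j\ge cb-C$, which proves the lemma for large $b_0$. ∎

**The gain.** Fix a prompt $x$. Let $\nu$ be the law of $T$ under $\pi_{\rm ref}(\cdot|x)$, and let $\delta$ be the total variation distance between $\pi_{b,\beta}(\cdot|x)$ and $\pi_{\rm ref}(\cdot|x)$.

Under $\pi_{b,\beta}$ the percentile has a nondecreasing density. So $s-H(s)$ is concave, vanishes at $0$ and $1$, and has maximum $\delta$. It is therefore at least $\delta\min(s,1-s)$, which gives $\Gamma_x(\pi_{b,\beta})\ge\delta$.

By Assumption 2, the lower and upper quartiles of $\nu$ are at least $1/(2\Lambda)$ apart. By Lemma 3, $r$ increases by some $j\ge cb\tau$ between them. The policy thus gives the top quarter at least $e^{j/\beta}$ times the mass of the bottom quarter. So $\frac14+\delta\ge e^{j/\beta}(\frac14-\delta)$, and
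$$
\Gamma_x(\pi_{b,\beta})\ge\delta\ge\frac14\tanh\frac j{2\beta}\ge c\min\Big\{1,\frac{b\tau}\beta\Big\}.
$$

**The KL divergence.** Put $\xi=r/(C_1b\tau)$ and $a=C_1b\tau/\beta$. The policy is the exponential tilt of the reference by $a\xi$. By (22) and Assumption 2,
$$\int e^{|\xi|/2}\,d\nu\le\Lambda\int_0^1\vartheta^{-1/2}\le C.$$
Let $v(a')$ be the variance of $\xi$ under the tilt by $a'\xi$. For $0\le a'\le1/4$,
$$v(a')\le\frac{\int\xi^2e^{|\xi|/4}\,d\nu}{\exp\big(-\frac14\int|\xi|\,d\nu\big)}\le C.$$
If $a\le1/4$, then $\mathrm{KL}_x=\int_0^aa'\,v(a')\,da'\le Ca^2$. If $a>1/4$, then $\min\{1,b\tau/\beta\}\ge c$. In both cases $\min\{1,b\tau/\beta\}\ge c\min\{1,\sqrt{\mathrm{KL}_x}\}$. ∎

### Part 2

Let $\pi_{\rm ref}$ be uniform on $(0,1)$. For $\varepsilon\to0$ take the Bradley–Terry reward
$$
r^*(y)=\varepsilon y+\mathbf 1\{y\ge1-\varepsilon\}.
$$
Then $T(y)=y$ and $p(t)=2\int_0^1\sigma(r^*(t)-r^*(s))\,ds$. This function is strictly increasing and $p,q\ge2\sigma(-2)>1/5$, so both assumptions hold with $\Lambda=5$.

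Below $1-\varepsilon$ we have $p=1+O(\varepsilon)$, and above it $p=2\sigma(1)+O(\varepsilon)$. Hence $\tau\asymp\varepsilon$, and $\log(p/q)$ jumps by $1+O(\varepsilon)$ at $1-\varepsilon$.

Let $f=r_b$ for AOT and $f=r^*$ for DPO, and let $\pi\propto e^{f/\beta}$. In both cases $f$ is increasing, and for small $\varepsilon$ it has two further properties.

- It jumps by at least $1/3$ at $1-\varepsilon$. For $r_b$ this follows from (5).
- For each fixed $\gamma\in(0,1/2)$, its oscillation on $[\gamma,1-\gamma]$ is $o(1/\log(1/\varepsilon))$. For $r_b$, (14) bounds the oscillation by $C_\gamma b\tau$. For $r^*$ it is at most $\varepsilon$.

Suppose $\mathrm{KL}_x(\pi)\le K$. By data processing, every set $E$ of Lebesgue measure $|E|\in(0,1)$ satisfies
$$
\pi(E)\le\frac{K+\log2}{\log(1/|E|)}.\tag{25}
$$
In particular $\pi([1-\varepsilon,1))\le1/2$ for small $\varepsilon$. The jump gives
$$\pi([1-\varepsilon,1))\ge\varepsilon\, e^{1/(3\beta)}\,\pi((0,1-\varepsilon)),$$
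so $1/\beta\le3\log(1/\varepsilon)$.

The oscillation of $f/\beta$ on $[\gamma,1-\gamma]$ therefore tends to zero. So $\pi$, conditioned on this interval, converges to the uniform law in total variation. Applying (25) to the complement,
$$
\limsup_{\varepsilon\to0}\mathrm{TV}(\pi,\pi_{\rm ref})\le2\gamma+\frac{K+\log2}{\log(1/(2\gamma))}.
$$
Letting $\gamma\to0$ gives $0\le\Gamma_x(\pi)\le4\,\mathrm{TV}(\pi,\pi_{\rm ref})\to0$.

Finally, $\mathrm{KL}_x(\pi)$ is continuous in $\beta$ and tends to $0$ as $\beta\to\infty$. As $\beta\to0$, the policy concentrates on $[1-\varepsilon,1)$, so the limit inferior of $\mathrm{KL}_x(\pi)$ is at least $\log(1/\varepsilon)$. Every value in $(0,\log(1/\varepsilon))$ is therefore attained. ∎
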